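\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bA}{\bm{A}} \newcommand{\bB}{\bm{B}} \newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}} \newcommand{\bG}{\bm{G}} \newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}} \newcommand{\bJ}{\bm{J}} \newcommand{\bM}{\bm{M}}
\newcommand{\bN}{\bm{N}} \newcommand{\bP}{\bm{P}} \newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}} \newcommand{\bS}{\bm{S}} \newcommand{\bV}{\bm{V}}
\newcommand{\bX}{\bm{X}} \newcommand{\bY}{\bm{Y}} \newcommand{\bZ}{\bm{Z}}
\newcommand{\ba}{\bm{a}} \newcommand{\bb}{\bm{b}} \newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}} \newcommand{\be}{\bm{e}} \newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}} \newcommand{\bv}{\bm{v}} \newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}} \newcommand{\by}{\bm{y}} \newcommand{\bz}{\bm{z}}
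\newcommand{\bone}{\bm{1}} \newcommand{\bze}{\bm{0}}
\newcommand{\bmu}{\bm{\mu}} \newcommand{\bxi}{\bm{\xi}} \newcommand{\bet}{\bm{\eta}}
\newcommand{\bSig}{\bm{\Sigma}} \newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\bPi}{\bm{\Pi}} \newcommand{\bThe}{\bm{\Theta}}
\newcommand{\hU}{\widehat{\bm{U}}}
\newcommand{\tH}{\widetilde{\bm{H}}}
\newcommand{\tL}{\widetilde{\bm{\Lambda}}}
\newcommand{\tPi}{\widetilde{\bm{\Pi}}}
\newcommand{\txi}{\tilde{\bm{\xi}}}
\newcommand{\ox}{\overline{\bm{x}}}
\newcommand{\oy}{\overline{\bm{y}}}
\newcommand{\oxi}{\overline{\bm{\xi}}}
\newcommand{\otxi}{\overline{\tilde{\bm{\xi}}}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
\Large
{\bf A short proof of consistency and asymptotic normality of the transformed distance-based classifier for strongly spiked eigenvalue models}
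\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the transformed distance-based classifier of Aoshima and Yata for high-dimensional data with strongly spiked eigenvalues.
We give a short, self-contained proof of its consistency and asymptotic normality.
We show that the spiked eigenvectors need only be estimated up to a random rotation, and we read off the required bounds from one eigenvalue equation.
We obtain the normal limit by conditioning on the observation to be classified.
The proof covers the original theorems in full, and it shows that the spiked eigenvalues need not be distinct.
\end{abstract}

\section{Introduction}
In high-dimension, low-sample-size (HDLSS) data, a few eigenvalues of the covariance matrix often dominate the others, and they can dominate the variance of a classifier as well.
Let $\pi_1$ and $\pi_2$ be $p$-variate populations with mean vectors $\bmu_i$ and covariance matrices $\bSig_i$.
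Let $\lambda_{i(1)}\ge\cdots\ge\lambda_{i(p)}\ge 0$ be the eigenvalues of $\bSig_i$, with orthonormal eigenvectors $\bh_{i(1)},\dots,\bh_{i(p)}$.
From $\pi_i$ we observe a random sample $\bx_{i1},\dots,\bx_{in_i}$, $n_i\ge 4$, with sample mean $\ox_i$.
A further observation $\bx_0$ comes from one of the populations, and $\bx_0$ and the two samples are mutually independent.
Each statistic below assigns $\bx_0$ to $\pi_1$ when it is negative and to $\pi_2$ otherwise.
We write $e(i)$ for the probability of a wrong assignment when $\bx_0\in\pi_i$.

For vectors $\bv_1,\dots,\bv_n$ with mean $\overline{\bv}$, put
\begin{equation}
\cT(\bv_{\cdot})=\sum_{j<j'}\frac{\bv_j^T\bv_{j'}}{n(n-1)}
=\frac{n^2\|\overline{\bv}\|^2-\sum_{j}\|\bv_j\|^2}{2n(n-1)}.
\label{T}
\end{equation}
\citet{Chan:2009} and \citet{AY:2014} studied the bias-corrected distance-based classifier
$$
W(\bx_0)=\bx_0^T(\ox_2-\ox_1)+\cT(\bx_{1\cdot})-\cT(\bx_{2\cdot}).
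$$
The asymptotic normality in the latter paper requires $\lambda_{i(1)}^2/\tr(\bSig_i^2)\to0$.
\citet{AY:2018} introduced the strongly spiked eigenvalue (SSE) model, in which this ratio stays away from zero for some $i$.
For that model, \citet{AY:2019} projected out the spiked directions and estimated them by the noise-reduction (NR) methodology of \citet{YA:2012}.
They named the resulting rule the transformed distance-based discriminant analysis (T-DBDA).
Their main results, Theorems 5 and 6, state that T-DBDA is consistent and asymptotically normal.

Their proof, the only one we know of, follows each spiked eigenvector separately.
It expands the estimated eigenvectors, the scores, and the inner products between eigenvectors of the two populations.
For these expansions it draws on Lemma B.1, (S6.1) to (S6.3), (S6.5) and (S6.27) to (S6.29) in Appendix B of \citet{AY:2018}.
The normal limit then comes from the martingale central limit theorem of \citet{McLeish:1974}.

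In this paper, we prove both theorems without any of those results.
Three observations shorten the argument.
First, T-DBDA involves only inner products of score vectors, so it is enough to estimate the scores up to a common rotation.
No individual eigenvector has to be identified, and one two-term identity handles all the error terms that contain $\bx_0$.
Second, the terms quadratic in the training scores are negligible both before and after estimation, so their difference needs no expansion.
Third, given $\bx_0$, the leading term is a sum of independent variables.
Beyond elementary probability, we use only the inequalities of Weyl, Hoffman--Wielandt and Berry--Esseen.

Several ingredients come from earlier work.
\citet{YA:2012,YA:2013} split the dual covariance matrix into a low-rank part, a multiple of the identity and a remainder.
\citet{Nakayama:2026} gave non-asymptotic bounds for this splitting and for the NR eigenvalues in the sub-Gaussian case.
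\citet{AY:2018} devised the modified scores and noted the cancellation of squared norms in them.
\citet{BaiNg:2002} and \citet{Bai:2003} used the eigenvalue equation to estimate factors up to a rotation, and \citet{BaiNg:2020} simplified that theory through the choice of the rotation.
We adapt their device to the NR estimator with spikes of unequal orders.
\citet{LiYao:2015} derived error rates from a conditional central limit theorem, although they conditioned on the training samples.

Section 2 states the model and treats the classifier with known eigenstructures.
Section 3 treats estimation and contains the main results, Theorems \ref{thm3} and \ref{thm4}.
All proofs are in Section 4.

\section{Distance-based classifier with known eigenstructures}
Let $n_{\min}=\min\{n_1,n_2\}$ and $m=\min\{p,n_{\min}\}$.
All limits and order symbols refer to $m\to\infty$.
The indices $i$ and $l$ range over $\{1,2\}$, we put $i'=3-i$, and each condition is imposed for all $i$ and $l$.
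We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.
Convergence in distribution is denoted by $\Rightarrow$, and $\Phi$ is the distribution function of $N(0,1)$.

\subsection{Model and data transformation}
Write $\bx_{ij}=\bmu_i+\sum_{r=1}^p\lambda_{i(r)}^{1/2}z_{ij(r)}\bh_{i(r)}$, where $\bz_{ij}=(z_{ij(1)},\dots,z_{ij(p)})^T$ has mean $\bze$ and covariance matrix $\bI_p$.
For fixed integers $k_i\ge1$, let
\begin{gather*}
\bH_i=[\bh_{i(1)},\dots,\bh_{i(k_i)}],\quad
\bLam_i=\diag(\lambda_{i(1)},\dots,\lambda_{i(k_i)}),\quad
\bPi_i=\bH_i\bH_i^T,\\
\bA_i=\bI_p-\bPi_i,\quad
\bmu_{i,A}=\bA_i\bmu_i,\quad
\bSig_{i,A}=\bA_i\bSig_i\bA_i,\quad
\Psi_i=\tr(\bSig_{i,A}^2).
\end{gather*}
Thus $\bH_i$ and $\bLam_i$ contain only the spiked part.
Our two basic assumptions are:
\begin{description}
\item[(A-i$'$)] There is a constant $K$, free of $p$, such that $\Var(\bz_{ij}^T\bQ\bz_{ij})\le K\|\bQ\|_F^2$ for every symmetric matrix $\bQ$;
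\item[(M-i$'$)] $\Psi_i=O(\lambda_{i(k_i)}^2)$ and $\lambda_{i(k_i+1)}^2/\Psi_i\to0$.
\end{description}

\begin{remark}
\label{rem1}
These follow from (A-i) and (M-i) of \citet{AY:2019}.
Under (A-i), the coordinates $z_{(r)}$ of $\bz=\bz_{ij}$ have bounded fourth moments (uniformly in $r$, as in \citealp{AY:2018}), $E(z_{(r)}^2z_{(s)}^2)=1$ for $r\ne s$, and $E(z_{(r)}z_{(s)}z_{(t)}z_{(u)})=0$ for $r\ne s,t,u$.
Hence
$$
\Var(\bz^T\bQ\bz)=\sum_r\{E(z_{(r)}^4)-1\}Q_{rr}^2+2\sum_{r\ne s}Q_{rs}^2,
$$
which gives (A-i$'$).
The model (M-i) is (M-i$'$) together with the separation condition $\liminf\lambda_{i(r)}/\lambda_{i(s)}>1$ for $r<s\le k_i$.
\end{remark}

Let $\bA_*=(\bA_1+\bA_2)/2$ and $\ox_{i,A}=\bA_i\ox_i$.
When the $\bA_i$ are known, the transformed classifier is
\begin{equation}
W_A(\bx_0)=\bx_0^T\bA_*(\ox_{2,A}-\ox_{1,A})+\cT(\bA_1\bx_{1\cdot})-\cT(\bA_2\bx_{2\cdot}).
\label{WA}
\end{equation}

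\subsection{Consistency and asymptotic normality of the classifier (\ref{WA})}
Put $\bA_{1,2}=\bA_1-\bA_2$, $\bmu_A=\bmu_{1,A}-\bmu_{2,A}$, $\Delta_A=\|\bmu_A\|^2$, $\bSig_{i,A*}=\bA_*\bSig_i\bA_*$,
$$
t_{il}=\tr(\bSig_{i,A*}\bSig_{l,A})\quad\mbox{and}\quad
\delta_{oi,A}=\Big[\sum_{l=1}^2\Big\{\frac{t_{il}}{n_l}+\frac{\Psi_l}{2n_l(n_l-1)}\Big\}\Big]^{1/2}.
$$
The following conditions, and their labels, are those of \citet{AY:2019}.
\begin{description}
\item[(C-i)] $\bmu_A^T(\bSig_{i,A*}+\bSig_{i',A}/n_{i'})\bmu_A/\Delta_A^2\to0$;
\item[(C-ii)] $t_{il}/(n_l\Delta_A^2)\to0$;
\item[(C-iii)] $\bmu_i^T\bA_{1,2}\bmu_A/\Delta_A\to0$ and $\|\bA_{1,2}\bmu_i\|^2=O(n_{\min}^{1/2}\Delta_A)$;
\item[(C-iv)] $\bmu_A^T(\bSig_{i,A*}+\bSig_{i',A}/n_{i'})\bmu_A/\delta_{oi,A}^2\to0$, \
$\Psi_i=O\{\tr(\bSig_{1,A}\bSig_{2,A})\}$ and $\Psi_i=O(\Psi_{i'})$;
\item[(C-v)] $\bmu_i^T\bA_{1,2}\bmu_A/\delta_{oi,A}\to0$, \
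$\|\bA_{1,2}\bmu_i\|^2=O(n_{\min}^{1/2}\delta_{oi,A})$ and\\
$\|\bSig_{i,A*}^{1/2}\bSig_{l,A}\bSig_{i,A*}^{1/2}\|/t_{il}\to0$.
\end{description}
The next result corresponds to their Theorems 3 and 4.
It is proved afresh in Section 4.1.

\begin{theorem}
\label{thm1}
Suppose that (M-i$'$) holds and $\bx_0\in\pi_i$.
\begin{enumerate}
\item[(i)] Under (C-i) to (C-iii), $W_A(\bx_0)/\Delta_A=(-1)^i/2+o_P(1)$.
\item[(ii)] Under (A-i$'$), (C-iv) and (C-v),
$\{W_A(\bx_0)-(-1)^i\Delta_A/2\}/\delta_{oi,A}\Rightarrow N(0,1)$.
\end{enumerate}
\end{theorem}

\section{Distance-based classifier with estimated eigenstructures}
Let
$$
\lambda_*=\max_l\lambda_{l(1)},\quad
\varepsilon=\frac{\lambda_*}{n_{\min}},\quad
q_i=\max_l\bmu_{l,A}^T\bSig_{i,A}\bmu_{l,A},\quad
\rho=\varepsilon+\max_i\Big(\frac{q_i}{n_i}\Big)^{1/2}.
$$
In this notation, the remaining conditions of \citet{AY:2019} take the following equivalent forms.
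\begin{description}
\item[(C-vi)] $\tr(\bLam_i^{-1}\bH_i^T\bSig_{i'}\bH_i)=O(1)$;
\item[(C-vii)] $n_i\|\bLam_i^{-1/2}\bH_i^T\bmu_l\|^2=O(1)$, \
$\lambda_*=O(n_i\lambda_{i(k_i)})$ and $q_i=O(\lambda_{i(k_i)}^2)$;
\item[(C-viii)] $\rho/\Delta_A\to0$;
\item[(C-ix)] $\rho/\min\{\delta_{o1,A},\delta_{o2,A}\}\to0$.
\end{description}

\subsection{Estimation of the eigenvectors up to a rotation}
Let $\bX_{i}=[\bx_{i1}-\ox_i,\dots,\bx_{in_i}-\ox_i]$ be the centered data matrix and $\bS_{iD}=\bX_i^T\bX_i/(n_i-1)$ the dual covariance matrix.
Let $\hat\lambda_{i(1)}\ge\hat\lambda_{i(2)}\ge\cdots$ be the eigenvalues of $\bS_{iD}$, with orthonormal eigenvectors $\hat{\bu}_{i(r)}$.
For $r\le k_i$, the NR estimators are
$$
\tilde\lambda_{i(r)}=\hat\lambda_{i(r)}-\frac{\sum_{s=r+1}^{n_i-1}\hat\lambda_{i(s)}}{n_i-1-r}
\quad\mbox{and}\quad
\tilde{\bh}_{i(r)}=\frac{\bX_i\hat{\bu}_{i(r)}}{\{(n_i-1)\tilde\lambda_{i(r)}\}^{1/2}}.
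$$
We collect them in $\tL_i=\diag(\tilde\lambda_{i(1)},\dots,\tilde\lambda_{i(k_i)})$ and $\tH_i=[\tilde{\bh}_{i(1)},\dots,\tilde{\bh}_{i(k_i)}]$.
Splitting $\tH_i$ along the spiked space and its complement, we write
\begin{equation}
\tH_i=\bH_i\bR_i+\bV_i\tL_i^{-1/2},\quad\mbox{where }\
\bR_i=\bH_i^T\tH_i,\ \ \bV_i=\bA_i\tH_i\tL_i^{1/2}.
\label{split}
\end{equation}

\begin{proposition}
\label{pro1}
Under (A-i$'$) and (M-i$'$), $\tL_i$ is positive definite with probability tending to one, and the following hold.
\begin{enumerate}
\item[(i)] $\|\tL_i^{-1}\|=O_P(1/\lambda_{i(k_i)})$.
\item[(ii)] $\bR_i\bR_i^T=\bI_{k_i}+O_P(n_i^{-1/2})$ and $\bLam_i^{1/2}\bR_i\tL_i^{-1/2}=O_P(1)$.
\item[(iii)] Let $\bJ$ be a matrix with $p$ rows, independent of the sample from $\pi_i$.
If $\tr(\bJ^T\bSig_{i,A}\bJ)=O_P(t)$ for a non-random sequence $t$, then $\|\bV_i^T\bJ\|_F^2=O_P(t/n_i)$.
\end{enumerate}
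\end{proposition}

By (ii), $\bR_i$ is nearly orthogonal and respects the orders of the spikes.
It need not be close to the identity.

\subsection{Estimation of the scores}
Let $\bxi_{ij}=\bH_i^T\bx_{ij}$.
Following \citet{AY:2018}, form $\hat{\bu}_{ij(r)}$ from $\hat{\bu}_{i(r)}$ by multiplying its $j$-th entry by $-1/(n_i-1)$.
The estimated score vector $\txi_{ij}$ has the entries
\begin{equation}
\tilde x_{ij(r)}=\frac{(n_i-1)^{1/2}\,\bx_{ij}^T\bX_i\hat{\bu}_{ij(r)}}{(n_i-2)\tilde\lambda_{i(r)}^{1/2}},\quad r=1,\dots,k_i.
\label{score}
\end{equation}
Let $\oxi_i$ and $\otxi_i$ be the averages of $\bxi_{ij}$ and $\txi_{ij}$ over $j$.

\begin{proposition}
\label{pro2}
Under (A-i$'$), (M-i$'$) and (C-vii),
$$
\otxi_i=\bR_i^T\oxi_i+\tL_i^{-1/2}\bw_i\quad\mbox{with }\ \|\bw_i\|=O_P(\rho).
$$
Moreover, each of $\|\oxi_i\|^2$, $\|\otxi_i\|^2$, $\cT(\bxi_{i\cdot})$ and $\cT(\txi_{i\cdot})$ is $O_P(\varepsilon)$.
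\end{proposition}

\subsection{Consistency and asymptotic normality of T-DBDA}
Put $\tilde{\bx}_{i,A}=\ox_i-\tH_i\otxi_i$.
In matrix notation, the T-DBDA statistic of \citet[Section 4.2]{AY:2019} is
\begin{equation}
\widetilde W_A(\bx_0)=W(\bx_0)-\sum_{i=1}^2(-1)^i
\Big\{\bx_0^T\tH_i\Big(\otxi_i-\frac12\tH_i^T\tilde{\bx}_{i',A}\Big)-\cT(\txi_{i\cdot})\Big\}.
\label{new}
\end{equation}
Its value may be chosen arbitrarily when some $\tL_i$ is singular.
The whole effect of estimation is contained in one bound.

\begin{theorem}
\label{thm2}
Under (A-i$'$), (M-i$'$), (C-vi) and (C-vii), for $\bx_0$ from either population,
$$
\widetilde W_A(\bx_0)=W_A(\bx_0)+O_P(\rho).
$$
\end{theorem}

Theorems \ref{thm1} and \ref{thm2} yield the main results.

\begin{theorem}
\label{thm3}
Suppose that (A-i$'$), (M-i$'$), (C-i) to (C-iii) and (C-vi) to (C-viii) hold.
If $\bx_0\in\pi_i$, then
$$
\frac{\widetilde W_A(\bx_0)}{\Delta_A}=\frac{(-1)^i}{2}+o_P(1).
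$$
Consequently, T-DBDA satisfies $e(i)\to0$ for $i=1,2$.
\end{theorem}

\begin{theorem}
\label{thm4}
Suppose that (A-i$'$), (M-i$'$), (C-iv) to (C-vii) and (C-ix) hold.
If $\bx_0\in\pi_i$, then
$$
\frac{\widetilde W_A(\bx_0)-(-1)^i\Delta_A/2}{\delta_{oi,A}}\Rightarrow N(0,1).
$$
Consequently, T-DBDA satisfies $e(i)-\Phi\{-\Delta_A/(2\delta_{oi,A})\}\to0$ for $i=1,2$.
\end{theorem}

By Remark \ref{rem1}, these contain Theorems 5 and 6 of \citet{AY:2019}.

\begin{remark}
Tied spikes are now allowed.
For instance, let $\pi_i$ be $N_p(\bmu_i,\bSig_i)$ with $\bSig_1=\diag(p^{2/3},p^{2/3},1,\dots,1)$, $\bSig_2=2\bSig_1$ and $k_1=k_2=2$.
Let $n_1=n_2=\lceil p^{2/5}\rceil$ and $\bmu_1=\bze$, and let $\bmu_2$ be the indicator vector of the last $\lceil p^{1/2}\rceil$ coordinates.
Then $\bA_1=\bA_2$, and $\rho$, $\delta_{oi,A}$ and $\Delta_A$ have the orders $p^{4/15}$, $p^{3/10}$ and $p^{1/2}$.
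All the conditions of Theorems \ref{thm3} and \ref{thm4} hold.
However, $|\bh_{i(1)}^T\tilde{\bh}_{i(1)}|$ and $|\bh_{i(2)}^T\tilde{\bh}_{i(1)}|$ have the same distribution, so the individual eigenvectors are not estimated consistently.
\end{remark}

\section{Proofs}
We use the following classical results.
If symmetric matrices $\bM$ and $\bM'$ have decreasingly ordered eigenvalues $\alpha_s$ and $\alpha_s'$, then
$$
\max_s|\alpha_s-\alpha_s'|\le\|\bM-\bM'\|\quad\mbox{and}\quad
\sum_s(\alpha_s-\alpha_s')^2\le\|\bM-\bM'\|_F^2.
$$
These are the Weyl and Hoffman--Wielandt inequalities \citep{HJ:2013}.
If $X_j$ are finitely many independent centered variables with $\sigma^2=\sum_jE(X_j^2)>0$, then
$$
\sup_t\Big|P\Big(\sum_jX_j\le t\sigma\Big)-\Phi(t)\Big|\le\frac{c_0}{\sigma^3}\sum_jE|X_j|^3
$$
for an absolute constant $c_0$.
This is the Berry--Esseen inequality \citep[Chapter 5]{Petrov:1995}.

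Let $\by_{ij}=\bA_i(\bx_{ij}-\bmu_i)$, with sample mean $\oy_i$.
For positive-semidefinite $\bQ$, (A-i$'$) gives $E\{(\bz_{ij}^T\bQ\bz_{ij})^2\}\le(K+1)(\tr\bQ)^2$.
In particular, $E(z_{ij(r)}^4)\le K+1$ and, for non-random $\ba$,
\begin{equation}
E\{(\ba^T\by_{ij})^4\}\le(K+1)(\ba^T\bSig_{i,A}\ba)^2,\quad
E\{(\by_{i1}^T\by_{i2})^4\}\le(K+1)^2\Psi_i^2.
\label{mom}
\end{equation}
For the second bound, condition on $\by_{i2}$ and apply the inequality twice.

\subsection{Proof of Theorem \ref{thm1}}
Exchanging the populations changes the sign of $W_A(\bx_0)$ and preserves the conditions, so we may take $\bx_0\in\pi_1$.
Let $\gamma=\Delta_A$ in case (i) and $\gamma=\delta_{o1,A}$ in case (ii).
Expanding $\bA_*$ as in \citet{AY:2019}, we have
$$
4t_{il}=\tr(\bSig_{i,A}\bSig_{l,A})+2\tr(\bSig_{i,A}\bA_{i'}\bSig_{l,A})+\tr(\bA_{i'}\bSig_i\bA_{i'}\bSig_{l,A}).
$$
The last two traces are non-negative; for the middle one with $l=i'$, use $\bA_{i'}\bSig_{i',A}=\bSig_{i',A}$.
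Thus $\Psi_l\le4t_{ll}$, and $\Psi_l=O(t_{1l})$ under (C-iv).
In both cases, therefore,
\begin{equation}
\Psi_l/n_l=O(\gamma^2).
\label{psi}
\end{equation}

Put $\ba=\bA_*(\bx_0-\bmu_1)$, $\bb=\bA_{1,2}\bmu_1/2$ and $L=\ba^T(\oy_2-\oy_1)$.
We have $\bA_*\bx_0=\bmu_{1,A}-\bb+\ba$ and $\cT(\bA_l\bx_{l\cdot})=\|\bmu_{l,A}\|^2/2+\bmu_{l,A}^T\oy_l+\cT(\by_{l\cdot})$.
Substitution in (\ref{WA}) gives
\begin{align*}
W_A(\bx_0)+\Delta_A/2-L={}&\bb^T\bmu_A+\bmu_A^T(\oy_2-\ba)\\
&-\bb^T(\oy_2-\oy_1)+\cT(\by_{1\cdot})-\cT(\by_{2\cdot}).
\end{align*}
The first term on the right is $o(\gamma)$ by (C-iii) or (C-v).
The second has mean square $o(\gamma^2)$ by (C-i) or (C-iv).
For the others, $\|\bb\|^2=O(n_{\min}^{1/2}\gamma)$, (M-i$'$) and (\ref{psi}) give
$$
E\{(\bb^T\oy_l)^2\}\le\frac{\|\bb\|^2}{n_l^{1/2}}\,\frac{\lambda_{l(k_l+1)}}{n_l^{1/2}}=o(\gamma^2),\quad
E\{\cT(\by_{l\cdot})^2\}=\frac{\Psi_l}{2n_l(n_l-1)}=o(\gamma^2).
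$$
Hence $W_A(\bx_0)+\Delta_A/2=L+o_P(\gamma)$.
Since $E(L^2)=\sum_lt_{1l}/n_l$, part (i) follows from (C-ii).

For (ii), condition on $\bx_0$.
Then $L$ is the sum of the independent centered variables $(-1)^l\ba^T\by_{lj}/n_l$.
Its variance is $\sigma^2=\sigma_1^2+\sigma_2^2$, where $\sigma_l^2=\ba^T\bSig_{l,A}\ba/n_l$.
The quadratic form $\ba^T\bSig_{l,A}\ba$ has mean $t_{1l}$, and by (A-i$'$) and (C-v) its variance is at most
$$
K\tr\{(\bSig_{1,A*}\bSig_{l,A})^2\}\le K\|\bSig_{1,A*}^{1/2}\bSig_{l,A}\bSig_{1,A*}^{1/2}\|\,t_{1l}=o(t_{1l}^2).
$$
Together with (\ref{psi}), this shows that $\sigma/\delta_{o1,A}=1+o_P(1)$.
By (\ref{mom}), the conditional third absolute moments of the summands add up to at most
$$
(K+1)^{3/4}\sum_l\sigma_l^3/n_l^{1/2}\le(K+1)^{3/4}\sigma^3/n_{\min}^{1/2}.
$$
So, whenever $\sigma>0$, the conditional distribution function of $L/\sigma$ is within $c_0(K+1)^{3/4}n_{\min}^{-1/2}$ of $\Phi$.
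Taking expectations and applying Slutsky's theorem proves (ii). \qed

\subsection{Proof of Proposition \ref{pro1}}
Here and in Section 4.3 we drop the index $i$ and put $\nu=n-1$.
Let
$$
\bY=\nu^{-1/2}[\by_1,\dots,\by_n],\quad
\kappa=\tr(\bSig_A)/\nu,\quad
\bN=\bY^T\bY-\kappa\bI_n,
$$
and let $\bG$ be $\bN$ with its diagonal replaced by zeros.
Put $z_{j(0)}=1$, and let $\bZ$ be the $n\times(k+1)$ matrix with entries $\nu^{-1/2}z_{j(r)}$, $r=0,\dots,k$.
The constant column will absorb the centering.
We have $\bZ^T\bZ=\bI_{k+1}+o_P(1)$ by Chebyshev's inequality, and
\begin{equation}
E(z_{j(r)}\by_j)=\bze\quad\mbox{for }r=0,\dots,k.
\label{unc}
\end{equation}

\begin{lemma}
\label{lem1}
Under (A-i$'$) and (M-i$'$), $\|\bN\|_F=O_P(\lambda_{(k)})$, $\|\bN\|=o_P(\lambda_{(k)})$,
$$
\|\bN\bZ\|_F+\|\bG\bZ\|_F=O_P(\lambda_{(k)}/n^{1/2})\quad\mbox{and}\quad
\|\bZ^T\bG\bZ\|_F=O_P(\lambda_{(k)}/n).
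$$
\end{lemma}

\begin{proof}
Recall that $\Psi=O(\lambda_{(k)}^2)$.
Since $E\|\bN-\bG\|_F^2=n\Var(\|\by_1\|^2)/\nu^2=O(\Psi/n)$, it is enough to treat $\bG$.

Fix $r,s\in\{0,\dots,k\}$ and consider the variables $z_{j(r)}\by_j^T\by_{j'}z_{j'(s)}$, $j\ne j'$.
Each has mean square $O(\Psi)$, by (\ref{mom}) and the Cauchy--Schwarz inequality.
By (\ref{unc}), each has conditional mean zero given either of its two observations.
Hence those with different sets $\{j,j'\}$ are uncorrelated, and
$$
E\|\bG\|_F^2=O(\Psi),\quad E\|\bG\bZ\|_F^2=O(\Psi/n),\quad E\|\bZ^T\bG\bZ\|_F^2=O(\Psi/n^2).
$$

Finally, $\nu^4\tr(\bG^4)$ is the sum of $(\by_{j_1}^T\by_{j_2})(\by_{j_2}^T\by_{j_3})(\by_{j_3}^T\by_{j_4})(\by_{j_4}^T\by_{j_1})$ over the quadruples in which cyclically adjacent indices differ.
A term with four distinct indices has mean $\tr(\bSig_A^4)\le\lambda_{(k+1)}^2\Psi=o(\Psi^2)$.
The other $O(n^3)$ terms have mean $O(\Psi^2)$, by (\ref{mom}) and H\"older's inequality.
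Thus $E\|\bG\|^4\le E\{\tr(\bG^4)\}=o(\Psi^2)$.
\end{proof}

Let $\bP=\bI_n-\bone\bone^T/n$, where $\bone=(1,\dots,1)^T$.
Let $\bZ_1$ consist of the last $k$ columns of $\bZ$, and put $\bB=\bP\bZ_1\bLam^{1/2}$.
Then $\nu^{-1/2}\bX=\bH\bB^T+\bY\bP$ and $\bH^T\bY$ vanishes, so that
\begin{equation}
\bS_D-\kappa\bP=\bB\bB^T+\bP\bN\bP.
\label{dual}
\end{equation}
On the orthogonal complement of $\bone$, the left side has the eigenvalues $\theta_s=\hat\lambda_{(s)}-\kappa$, $s=1,\dots,\nu$.
The matrix $\bB\bB^T$ has rank at most $k$, and $\bB^T\bB=\bLam^{1/2}\{\bI_k+o_P(1)\}\bLam^{1/2}$.
By Weyl's inequality and Lemma \ref{lem1}, $\theta_k\ge\lambda_{(k)}/2$ with probability tending to one.
We work on this event.
The Hoffman--Wielandt inequality gives $\sum_{s>k}\theta_s^2\le\|\bN\|_F^2$.
Therefore, for $r\le k$,
\begin{equation}
|\tilde\lambda_{(r)}-\theta_r|=\frac{|\sum_{s>r}\theta_s|}{\nu-r}
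\le\frac{k\theta_r+n^{1/2}\|\bN\|_F}{\nu-k}=\theta_r\,O_P(n^{-1/2}).
\label{nr}
\end{equation}
This proves the positive definiteness and (i).

Let $\hU=[\hat{\bu}_{(1)},\dots,\hat{\bu}_{(k)}]$ and $\bThe=\diag(\theta_1,\dots,\theta_k)$.
Since $\hat\lambda_{(k)}>0$, we have $\bP\hU=\hU$, and hence $\bR=\bB^T\hU\tL^{-1/2}$ and $\bV=\bY\hU$.
By (\ref{dual}), the eigenvalue equation is $\hU\bThe=\bB\bB^T\hU+\bP\bN\hU$.
The columns of $\bP\bZ_1-\bZ_1$ are multiples of $\bone$, so this equation can be written as
$$
\hU=\bZ\bC+\bD,\quad \bD=\bP\bN\hU\bThe^{-1},
$$
where the last $k$ rows of $\bC$ form the matrix $\bC_1=\bLam^{1/2}\bB^T\hU\bThe^{-1}$.
Lemma \ref{lem1} gives $\|\bD\|=o_P(1)$.
Thus $\|\bZ\bC\|\le1+o_P(1)$, and so $\|\bC\|=O_P(1)$.
Multiplying the equation by $\bN$, we obtain
$$
\|\bN\hU\|\le\|\bN\bZ\|\,\|\bC\|+(2\|\bN\|/\lambda_{(k)})\,\|\bN\hU\|.
$$
The factor in parentheses is $o_P(1)$.
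Hence $\|\bN\hU\|=O_P(\lambda_{(k)}/n^{1/2})$ and $\|\bD\|=O_P(n^{-1/2})$.
With (\ref{nr}), it follows that
\begin{gather*}
\bR^T\bR=\tL^{-1/2}(\bThe-\hU^T\bN\hU)\tL^{-1/2}=\bI_k+O_P(n^{-1/2}),\\
\bLam^{1/2}\bR\tL^{-1/2}=\bC_1\bThe\tL^{-1}=O_P(1).
\end{gather*}
As $\bR$ is square, $\bR\bR^T$ and $\bR^T\bR$ have the same eigenvalues.
This proves (ii).

The bounds on $\bC$ and $\bD$ also show that, simultaneously for all matrices $\bM$ with $n$ rows,
\begin{equation}
\|\hU^T\bM\|_F\le O_P(1)\big(\|\bZ^T\bM\|_F+n^{-1/2}\|\bM\|_F\big).
\label{key}
\end{equation}
For non-random $\ba$, we have $E\|\bY^T\ba\|^2=(n/\nu)\ba^T\bSig_A\ba$.
The entries $\nu^{-1}\sum_jz_{j(r)}\by_j^T\ba$ of $\bZ^T\bY^T\ba$ have mean square $O(\ba^T\bSig_A\ba/n)$, uniformly in $\ba$, by (\ref{mom}) and (\ref{unc}).
Now condition on $\bJ$ and sum these bounds over its columns.
Markov's inequality and (\ref{key}) with $\bM=\bY^T\bJ$ give (iii). \qed

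\subsection{Proof of Proposition \ref{pro2}}
By (C-vii), $\|\bH^T\bmu\|^2=O(\lambda_{(1)}/n)$.
Hence
\begin{equation}
E\|\oxi\|^2=O(\lambda_{(1)}/n)\quad\mbox{and}\quad
E\|\oxi\|^4\le E\|\bxi_j\|^4=O(\lambda_{(1)}^2).
\label{xi}
\end{equation}
In view of (\ref{T}), $\|\oxi\|^2$ and $\cT(\bxi_\cdot)$ are $O_P(\varepsilon)$.
Let $\be_j$ be the $j$-th coordinate vector of $\mathbb{R}^n$.
Since $\hat{\bu}_{j(r)}=\{\bI_n-(n/\nu)\be_j\be_j^T\}\hat{\bu}_{(r)}$, the definition (\ref{score}) reads
\begin{equation}
\frac{n-2}{\nu}\,\txi_j=\tH^T\bx_j-\frac{n\,\bx_j^T(\bx_j-\ox)}{\nu^{3/2}}\,\tL^{-1/2}\hU^T\be_j.
\label{sj}
\end{equation}

We first treat the average.
Let $\bc$ and $\bd$ have the entries $c_j=\|\bx_j-\ox\|^2$ and $d_j=\|\bxi_j-\oxi\|^2$.
Average (\ref{sj}) over $j$, using $\bx_j^T(\bx_j-\ox)=c_j+(\bX^T\ox)_j$ and $\tL^{-1/2}\hU^T\bX^T=\nu^{1/2}\tH^T$.
The result is
$$
\otxi=\tH^T\ox-\frac{\tL^{-1/2}\hU^T\bc}{(n-2)\nu^{1/2}}.
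$$
By (\ref{split}), $\tH^T\ox=\bR^T\oxi+\tL^{-1/2}\hU^T\bY^T(\bmu+\oy)$.
As $c_j=d_j+\|\by_j-\oy\|^2$, the term $\|\by_j\|^2$ cancels in
$$
(n-2)\by_j^T\oy-c_j=\nu(\bG\bone)_j-d_j-\|\oy\|^2.
$$
Because $\hU^T\bone=\bze$, we obtain $\otxi=\bR^T\oxi+\tL^{-1/2}\bw$ with
$$
\bw=\bV^T\bmu+\frac{\nu}{n-2}\,\hU^T\bG(\nu^{-1/2}\bone)-\frac{\hU^T\bd}{(n-2)\nu^{1/2}}.
$$
The first term is $O_P\{(q/n)^{1/2}\}$ by Proposition \ref{pro1}(iii), as $\bmu^T\bSig_A\bmu\le q$.
Since $\nu^{-1/2}\bone$ is a column of $\bZ$, the second is $O_P(\lambda_{(k)}/n)$ by Lemma \ref{lem1} and (\ref{key}) with $\bM=\bG\bZ$.
The third is $O_P(\lambda_{(1)}/n)$, since $E\|\bd\|^2=O(n\lambda_{(1)}^2)$ by (\ref{xi}).
Thus
$$
\|\bw\|^2=O_P(q/n+\lambda_{(1)}^2/n^2).
$$
This is $O_P(\rho^2)$.
By (C-vii) it is also $O_P(\lambda_{(k)}\varepsilon)$, so Proposition \ref{pro1} gives $\|\otxi\|^2=O_P(\varepsilon)$.

For the individual scores a crude bound is enough.
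Insert (\ref{split}) and $\bx_j^T(\bx_j-\ox)=\bxi_j^T(\bxi_j-\oxi)+\bx_j^T(\by_j-\oy)$ in (\ref{sj}).
Its right side becomes $\bR^T\bxi_j+(\nu\tL)^{-1/2}\hU^T\bv_j$, where $\bv_j$ has the entries
$$
v_{jj'}=\bx_j^T\by_{j'}\ \ (j'\ne j),\qquad
v_{jj}=\frac1\nu\sum_{j'\ne j}v_{jj'}-\frac n\nu\,\bxi_j^T(\bxi_j-\oxi).
$$
For $j'\ne j$, independence gives $E(v_{jj'}^2)=\Psi+\bmu^T\bSig_A\bmu=O(\lambda_{(k)}^2)$.
By (\ref{xi}) and (C-vii), $E\|\bv_j\|^2=O(n\lambda_{(k)}^2+\lambda_{(1)}^2)=O(n\lambda_{(k)}\lambda_{(1)})$.
Therefore
$$
\sum_j\|\txi_j\|^2\le O_P(1)\sum_j\Big(\|\bxi_j\|^2+\frac{\|\bv_j\|^2}{n\lambda_{(k)}}\Big)=O_P(n\lambda_{(1)}),
$$
and (\ref{T}) gives $\cT(\txi_\cdot)=O_P(\varepsilon)$. \qed

\subsection{Proof of Theorem \ref{thm2}}
The rotation cancels in the following lemma.

\begin{lemma}
\label{lem2}
Suppose that (A-i$'$), (M-i$'$) and (C-vii) hold.
Let $\ba$ be independent of the sample from $\pi_i$, with
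\begin{equation}
\bLam_i^{-1/2}\bH_i^T\ba=O_P(1)\quad\mbox{and}\quad
\ba^T\bSig_{i,A}\ba=O_P(\lambda_{i(k_i)}\lambda_*).
\label{reg}
\end{equation}
If $\txi=\bR_i^T\bxi+\tL_i^{-1/2}\bw$ for random vectors with $\|\bxi\|^2=O_P(\varepsilon)$ and $\|\bw\|=O_P(\rho)$, then
$\ba^T(\tH_i\txi-\bH_i\bxi)=O_P(\rho)$.
\end{lemma}

\begin{proof}
Drop the index $i$.
We have the identity
$$
\ba^T(\tH\txi-\bH\bxi)=(\bR\tH^T\ba-\bH^T\ba)^T\bxi+(\tL^{-1/2}\tH^T\ba)^T\bw.
$$
By (\ref{split}), $\tH^T\ba=\bR^T\bH^T\ba+\bet$ with $\bet=\tL^{-1/2}\bV^T\ba$.
Here $\|\bH^T\ba\|^2=O_P(\lambda_*)$ by (\ref{reg}), and $\|\bet\|^2=O_P(\lambda_*/n)$ by Proposition \ref{pro1}(i) and (iii).
Proposition \ref{pro1}(ii) and $\lambda_*=O(n\lambda_{(k)})$ now give
\begin{align*}
\bR\tH^T\ba-\bH^T\ba&=(\bR\bR^T-\bI_k)\bH^T\ba+\bR\bet=O_P(\varepsilon^{1/2}),\\
\tL^{-1/2}\tH^T\ba&=(\bLam^{1/2}\bR\tL^{-1/2})^T\bLam^{-1/2}\bH^T\ba+\tL^{-1/2}\bet=O_P(1).
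\end{align*}
The lemma follows, since $\varepsilon\le\rho$.
\end{proof}

Put $\tPi_i=\tH_i\tH_i^T$.
Collecting terms in (\ref{new}), we have
$$
\widetilde W_A(\bx_0)=\sum_{i=1}^2(-1)^i\big\{\bx_0^T(\bI_p-\tPi_{i'}/2)\tilde{\bx}_{i,A}-\cT(\bx_{i\cdot})+\cT(\txi_{i\cdot})\big\}.
$$
The same formula with $\bPi_{i'}$, $\ox_{i,A}$ and $\bxi_{ij}$ gives $W_A(\bx_0)$, because $\bA_*\bA_i=(\bI_p-\bPi_{i'}/2)\bA_i$ and $\cT(\bA_i\bx_{i\cdot})=\cT(\bx_{i\cdot})-\cT(\bxi_{i\cdot})$.
With $\ba_i=(\bI_p-\bPi_{i'}/2)\bx_0$, the difference $\widetilde W_A(\bx_0)-W_A(\bx_0)$ therefore equals
\begin{equation}
\sum_{i=1}^2(-1)^i\Big\{\cT(\txi_{i\cdot})-\cT(\bxi_{i\cdot})
-\ba_i^T(\tH_i\otxi_i-\bH_i\oxi_i)
+\frac12\bx_0^T(\tPi_i-\bPi_i)\tilde{\bx}_{i',A}\Big\}.
\label{diff}
\end{equation}
The first two terms in braces are $O_P(\varepsilon)$ by Proposition \ref{pro2}.
We apply Lemma \ref{lem2} to the other two.

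By (M-i$'$), $\|\bSig_{i,A}\|_F=O(\lambda_{i(k_i)})$ and $\|\bSig_l\|_F=O(\lambda_*)$, so that $\tr(\bSig_{i,A}\bSig_l)=O(\lambda_{i(k_i)}\lambda_*)$.
By (C-vii) and $\bmu_l=\bmu_{l,A}+\bPi_l\bmu_l$,
\begin{equation}
\|\bH_i^T\bmu_l\|^2=O(\varepsilon)\quad\mbox{and}\quad
\bmu_l^T\bSig_{i,A}\bmu_l=O(q_i+\lambda_{i(k_i)}\varepsilon).
\label{mu}
\end{equation}
These bounds, (C-vi) and (C-vii) give $E\|\bLam_i^{-1/2}\bH_i^T\bx_0\|^2=O(1)$ and $E(\bx_0^T\bSig_{i,A}\bx_0)=O(\lambda_{i(k_i)}\lambda_*)$, whichever population $\bx_0$ comes from.
So $\bx_0$ satisfies (\ref{reg}) for both $i$.
The vector $\bPi_{i'}\bx_0$ satisfies (\ref{reg}) as well.
Indeed, $\|\bPi_{i'}\bx_0\|^2=O_P(\lambda_*)$ and, as $\bSig_{i'}-\bH_{i'}\bLam_{i'}\bH_{i'}^T$ is positive semidefinite,
$$
\|\bLam_i^{-1/2}\bH_i^T\bPi_{i'}\bx_0\|^2
\le\tr(\bLam_i^{-1}\bH_i^T\bSig_{i'}\bH_i)\,\|\bLam_{i'}^{-1/2}\bH_{i'}^T\bx_0\|^2=O_P(1).
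$$
Hence $\ba_i$ satisfies (\ref{reg}).
By Proposition \ref{pro2} and Lemma \ref{lem2}, the third term in (\ref{diff}) is $O_P(\rho)$.

For the last term, let $\bQ$ be non-random and positive semidefinite.
Then $\tr(\bQ\bPi_l)=O(\|\bQ\|_F)$ and $\tr(\bQ\bSig_{l,A})=O(\lambda_{l(k_l)}\|\bQ\|_F)$.
So (\ref{split}) and Proposition \ref{pro1} with $\bJ=\bQ^{1/2}$ give $\|\bQ^{1/2}\tH_l\|_F^2=O_P(\|\bQ\|_F)$.
Also $E(\ox_l^T\bQ\ox_l)=\bmu_l^T\bQ\bmu_l+O(\varepsilon\|\bQ\|_F)$ and $\|\otxi_l\|^2=O_P(\varepsilon)$.
Since $\tilde{\bx}_{l,A}=\ox_l-\tH_l\otxi_l$, we conclude that
$$
\tilde{\bx}_{l,A}^T\bQ\tilde{\bx}_{l,A}=O_P(\bmu_l^T\bQ\bmu_l+\varepsilon\|\bQ\|_F).
$$
Take $l=i'$, and take $\bQ=\bPi_i$ and $\bQ=\bSig_{i,A}$ in turn.
By (\ref{mu}),
$$
\|\bH_i^T\tilde{\bx}_{i',A}\|^2=O_P(\varepsilon),\quad
\tilde{\bx}_{i',A}^T\bSig_{i,A}\tilde{\bx}_{i',A}=O_P(q_i+\lambda_{i(k_i)}\varepsilon)=O_P(n_i\rho^2).
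$$
As $\tilde{\bx}_{i',A}$ is independent of the sample from $\pi_i$, Proposition \ref{pro1}(iii) gives $\|\bV_i^T\tilde{\bx}_{i',A}\|=O_P(\rho)$.
Apply Lemma \ref{lem2} with $\ba=\bx_0$, $\bxi=\bH_i^T\tilde{\bx}_{i',A}$ and $\bw=\bV_i^T\tilde{\bx}_{i',A}$.
Then $\txi=\tH_i^T\tilde{\bx}_{i',A}$ by (\ref{split}), so the last term in (\ref{diff}) is $O_P(\rho)$. \qed

\subsection{Proofs of Theorems \ref{thm3} and \ref{thm4}}
By Theorem \ref{thm2}, $\widetilde W_A(\bx_0)-W_A(\bx_0)$ is $o_P(\Delta_A)$ under (C-viii) and $o_P(\delta_{oi,A})$ under (C-ix).
The limits in Theorem \ref{thm1} therefore carry over to $\widetilde W_A(\bx_0)$.
In the first case, $\widetilde W_A(\bx_0)$ has the sign $(-1)^i$ with probability tending to one, so $e(i)\to0$.
In the second case, the distribution functions converge uniformly because $\Phi$ is continuous.
Evaluating at the threshold $-(-1)^i\Delta_A/(2\delta_{oi,A})$ gives the formula for $e(i)$. \qed

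\end{document}
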